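# Minimax Estimation of Kernel Stein Discrepancy: The Exact Constant at High Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel Stein discrepancy (KSD) measures how far a sampling distribution is from a target whose score is known. Gogolashvili showed that its minimax risk over a moment class $\mathcal P(A)$ has order $\sqrt{\|C_\star\|_{\mathrm{HS}}/n}$, up to factors depending on $A$, where $C_\star$ is the Stein covariance operator. We determine the exact constant over the same class at high confidence. If $\delta\to0$ and $\log(1/\delta)=o(n)$, the smallest error attainable with probability $1-\delta$ is $(1+o(1))\sigma_\star\sqrt{2\log(1/\delta)/n}$, where $\sigma_\star^2$ is the largest variance of a Stein witness function over the class. We also obtain the exact $L^p$ risk as $p\to\infty$. The results cover all bounded Stein kernels, and Gaussian, Matérn and inverse multiquadric base kernels with any polynomially bounded score. For a Gaussian target and kernel, $\sigma_\star^2=\sqrt A\,\|C_\star\|_{\mathrm{HS}}$ if and only if the dimension is at least four.

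## 1 Introduction

Samples from an approximate inference method are often checked against a target whose normalizing constant is unavailable. The KSD of Liu, Lee and Jordan [1] and Chwialkowski, Strathmann and Gretton [2] needs only the score of the target, and is a standard measure of sample quality [3]. A reported KSD is itself an estimate, so one wants the shortest error bar that holds with high probability.

The minimax rate $n^{-1/2}$ was established for the maximum mean discrepancy by Tolstikhin, Sriperumbudur and Schölkopf [4], and for the KSD by Cribeiro-Ramallo et al. [5]. Cribeiro-Ramallo, Kalinke and Szabó [6] treat both on general spaces. These papers do not match constants.

Our starting point is the work of Gogolashvili [7], who fixes the target and bounds the second moment of the Stein kernel by $A$ times its value at the target. For $A\ge4$ and large $n$, the minimax expected error over this class $\mathcal P(A)$ is shown to have order $\sqrt{\|C_\star\|_{\mathrm{HS}}/n}$, with implied constants depending on $A$. A square-root U-statistic attains this order.

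At high confidence, exact constants are known for the mean of a real variable with finite variance. Catoni [8] attained the Gaussian constant $\sqrt2$, and Lee and Valiant [9] did so without knowing the variance; see also [10]. Gupta, Hopkins and Price [11] study constants in higher dimension. Bounds for estimating a vector mean or a kernel embedding [12, 13] involve the trace of the covariance, which $\mathcal P(A)$ does not control. Methods that estimate the norm directly avoid the trace. They include the medians of U-statistics of Joly and Lugosi [14], the tests of Blanchard and Fermanian [15] for Gaussian or bounded data, and the robust Gram-matrix tests of Canonne et al. [16]. Their guarantees hold up to constant or logarithmic factors.

**Contributions.** We replace the order bound of [7] by an asymptotic equality, for high quantiles and high moments of the error. For the usual kernels and targets, the minimax $(1-\delta)$-quantile and the minimax $L^p$ risk over $\mathcal P(A)$ satisfy
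$$
r_n(\delta)\sim\sigma_\star\sqrt{\frac{2\log(1/\delta)}n},\qquad R_n(p)\sim\sigma_\star\sqrt{\frac p{en}},
$$
whenever $\log(1/\delta)$ and $p$ tend to infinity and are $o(n)$. These are the values for a single Gaussian error of variance $\sigma_\star^2/n$. We impose no further condition on the sampling distribution. For unbounded Stein kernels we show that
$$
\sqrt{A-1}\,\|C_\star\|_{\mathrm{HS}}\le\sigma_\star^2\le\sqrt A\,\|C_\star\|_{\mathrm{HS}},
$$
and that the estimator of [7] misses the optimum by a factor polynomial in $1/\delta$.

The main difficulty is the upper bound. One would like to apply Catoni's estimator to the witness function, but without a trace bound there is no uniform guarantee for estimating the witness in norm. We show that its values on blocks of the sample can nevertheless be recovered from off-diagonal kernel averages.

**Notation.** Inner products and norms are those of $\mathcal H$, and $|x|$ is the Euclidean norm. We use $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_{\mathrm{HS}}$ for the operator and Hilbert–Schmidt norms, and $\rightharpoonup$ for weak convergence in a Hilbert space. We write $a\sim b$ if $a/b\to1$, and $[N]=\{1,\dots,N\}$.

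**Organization.** Section 2 defines the risks and the constant. Section 3 gives the upper bound, the lower bound, their agreement, and the Gaussian example. The longer proofs are in the appendices.

## 2 Setup

The target $P_0$ has a positive $C^1$ density on $\mathcal X\subseteq\mathbb R^d$, with score $s_0$. Let $k\in C^{1,1}$ be a positive definite kernel with RKHS $\mathcal H_k$, and put $\mathcal H=\mathcal H_k^d$. The Stein feature and Stein kernel are
$$
\xi(x)=s_0(x)k(x,\cdot)+\nabla_xk(x,\cdot),\qquad K(x,y)=\langle\xi(x),\xi(y)\rangle .
$$
The map $\xi$ is continuous, and $\langle f,\xi\rangle=s_0^\top f+\operatorname{div}f$ for $f\in\mathcal H$. As in [7], the following holds throughout.

**Assumption 1.** We have $\mathbb E_{P_0}\xi=0$ and $0<\mathbb E_{P_0}K(X,X)<\infty$. Every sampling distribution $P$ satisfies $\mathbb E_PK(X,X)<\infty$.

Define
$$
\mu_P=\mathbb E_P\xi,\quad \theta_P=\operatorname{KSD}(P_0,P)=\|\mu_P\|,\quad M_P=\mathbb E_P[\xi\otimes\xi],\quad \Sigma_P=M_P-\mu_P\otimes\mu_P .
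$$
Put $C_\star=M_{P_0}$ and $V_P=\mathbb E_{P\otimes P}K(X,Y)^2=\|M_P\|_{\mathrm{HS}}^2$. Fix $A>1$. The class of [7] is
$$
\mathcal P(A)=\{P:V_P\le h^2\},\qquad h=\sqrt A\,\|C_\star\|_{\mathrm{HS}} .
$$
On this class, $\theta_P^2$, $\|\Sigma_P\|_{\mathrm{op}}$ and $\|\Sigma_P\|_{\mathrm{HS}}$ are at most $h$.

For estimators $T$ based on $n$ independent draws from $P$, we consider the minimax quantile (see [17]) and the minimax $L^p$ risk:
$$
r_n(\delta)=\inf\Big\{r:\ \exists T,\ \sup_{P\in\mathcal P(A)}\mathbb P_P(|T-\theta_P|>r)\le\delta\Big\},
$$
$$
R_n(p)=\inf_T\sup_{P\in\mathcal P(A)}\big(\mathbb E_P|T-\theta_P|^p\big)^{1/p}.
$$
The risk in [7] is $R_n(1)$. We write $\ell=\ell_n=\log(1/\delta)$ and work in the regime
$$
\ell\to\infty,\qquad \ell/n\to0. \tag{1}
$$

The witness direction is $u_P=\mu_P/\theta_P$, with $u_P=0$ if $\theta_P=0$. Set
$$
\sigma_P^2=\operatorname{Var}_P\langle u_P,\xi\rangle,\qquad \sigma_\star^2=\sup_{P\in\mathcal P(A)}\sigma_P^2 .
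$$
We also need the version that allows approximate witnesses:
$$
\bar\sigma^2=\lim_{\tau\downarrow0}\ \sup\big\{\langle u,\Sigma_Pu\rangle:\ P\in\mathcal P(A),\ \|u\|\le1,\ \langle u,\mu_P\rangle\ge\theta_P-\tau\big\}.
$$
Clearly $\sigma_\star^2\le\bar\sigma^2\le h$.

Two kinds of mixture will recur. First, $(1-\beta)P+\beta P_0$ has witness direction $u_P$ and witness variance at least $(1-\beta)\sigma_P^2$. Its second-moment operator has Hilbert–Schmidt norm at most $(1-\beta)V_P^{1/2}+\beta h/\sqrt A$. Hence the supremum defining $\sigma_\star$ may be restricted to $V_P<h^2$, and
$$
\limsup_iV_{P_i}\le h^2\quad\Longrightarrow\quad\limsup_i\sigma_{P_i}\le\sigma_\star . \tag{2}
$$

Second, if $P=(1-w)Q+w\delta_x$, the law of total variance gives
$$
\sigma_P^2\ge w(1-w)\langle u_P,\xi(x)-\mu_Q\rangle^2 . \tag{3}
$$
Take $Q=P_0$ and a point with $K(x,x)\ge\operatorname{tr}C_\star\ge\|C_\star\|_{\mathrm{HS}}$. Small $w$ shows that $\sigma_\star>0$. For $A\ge4$, the choice $w=\|C_\star\|_{\mathrm{HS}}/(2K(x,x))$ gives $\sigma_\star^2\ge\|C_\star\|_{\mathrm{HS}}/4$.

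## 3 Main Results

We prove an upper bound with constant $\bar\sigma$ and a lower bound with constant $\sigma_\star$, both for every target and kernel. We then show that the constants agree under a mild condition.

### 3.1 Upper bound

Put
$$
\omega=\big\lfloor\min\{(\log\ell)^{1/40},(n/\ell)^{1/2}\}\big\rfloor,\quad L=\omega^5,\quad B=\lfloor\ell/\omega^4\rfloor,\quad N=LB,
$$
$$
m=\lfloor n/N\rfloor,\qquad j=\big\lceil\ell/\sqrt{\log\omega}\,\big\rceil,\qquad \epsilon=\sqrt{h\ell/n}.
$$
Under (1) these are well defined for large $n$, and
$$
\omega\to\infty,\qquad N\sim\omega\ell,\qquad Nm\sim n,\qquad j=o(\ell).
$$
Form $N$ disjoint blocks of $m$ observations. Let $Z_a$ be the average of $\xi$ over block $a$, so that $H_{ab}=\langle Z_a,Z_b\rangle$ is an average of values of $K$. Partition $[N]$ into $L$ groups of size $B$.

A *fit* consists of a set $S\subseteq[N]$ and vectors $\nu,(y_a)_{a\in S}$ in $\mathcal H$ with the following properties. The maxima are over $c\in[-1,1]^N$.

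- **(F1)** $|S|\ge N-2j$.
- **(F2)** For all distinct groups $G,G'$,
$$\max_c\sum_{a\in S\cap G}\ \sum_{b\in S\cap G'}c_ac_b\big(H_{ab}-\langle y_a,y_b\rangle\big)<B^2\epsilon^2/\omega .$$
- **(F3)** $\displaystyle\sum_G\max_c\Big\|\sum_{a\in S\cap G}c_a(y_a-\nu)\Big\|^2\le N^2\epsilon^2/\omega$.

Thus a fit reproduces the observed inner products between groups and is not too dispersed within groups.

We use Catoni's influence function [8]. It is the odd function with $\psi(x)=-\log(1-x+x^2/2)$ on $[0,1]$ and $\psi(x)=\log2$ for $x\ge1$. It is nondecreasing, $1$-Lipschitz and bounded by $1$, and
$$
e^{\psi(x)}\le1+x+x^2/2\qquad(x\in\mathbb R). \tag{4}
$$
Given $v>0$, let $\rho=\sqrt{2v\ell/n}$ and $\alpha=2\ell/(N\rho)$. Define
$$
\widehat T=\sup\Big\{s:\ \sum_{a\in S}\psi\big(\alpha(\langle u,y_a\rangle-s)\big)\ge0\ \text{ for some fit and some }\|u\|\le1\Big\},
$$
with $\widehat T=0$ if the supremum is not finite. The data enter only through the strict inequalities (F2). The supremum is therefore lower semicontinuous in $H$, and $\widehat T$ is measurable.

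**Theorem 1 (Upper bound).** *Assume (1). Fix $v>\bar\sigma^2$, or $v=h$. For all fixed $t\ge0$ and $\eta>0$, and all sufficiently large $n$,*
$$
\sup_{P\in\mathcal P(A)}\mathbb P_P\left(|\widehat T-\theta_P|>\Big(\frac{1+t}2+\eta\Big)\sqrt{\frac{2v\ell}n}\right)\le e^{-t\ell}.
$$
*For $v=h$, the required sample size depends only on $t$, $\eta$ and the sequence $(\ell_n)$.*

The proof is in Appendix A. The case $t=1$ bounds $r_n(\delta)$, and the other values of $t$ will give the moments. With $v=h$ the bound is uniform over targets, kernels and dimensions.

### 3.2 Lower bound

Let $\kappa_p$ be the $L^p$ norm of a standard normal variable. Then $\kappa_1=\sqrt{2/\pi}$, and $\kappa_p\sim\sqrt{p/e}$ as $p\to\infty$.

**Theorem 2 (Lower bound).** *Under (1),*
$$
\liminf_n\frac{r_n(\delta)}{\sqrt{2\ell/n}}\ge\sigma_\star .
$$
*For every fixed $p\ge1$, also $\liminf_n\sqrt n\,R_n(p)\ge\kappa_p\sigma_\star$.*

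*Proof.* We use the classical method of one-dimensional submodels. Fix $P$ with $V_P<h^2$ and $\sigma_P>0$. Let $g$ be bounded, with $\mathbb E_Pg=0$, $\mathbb E_Pg^2=1$ and $a:=\mathbb E_P[g\langle u_P,\xi\rangle]>0$. By truncation, $a$ can be made arbitrarily close to $\sigma_P$. For small $|b|$, the law $dP^b=(1+bg)\,dP$ lies in $\mathcal P(A)$, since $M_{P^b}\preceq(1+|b|\|g\|_\infty)M_P$. Moreover,
$$
\theta_{P^b}=\|\mu_P+b\,\mathbb E_P[g\xi]\|=\theta_P+ab+O(b^2).
$$

Take $b=\sqrt{2(1-\eta)\ell/n}$ with $0<\eta<1$. Under $P$, each of the sums $\sum_i\log(1\pm bg(X_i))$ has mean $-(1-\eta+o(1))\ell$ and variance $O(\ell)$. With probability tending to one, both exceed $-(1-\eta/2)\ell$. Hence, for large $n$,
$$
\int\min\{d(P^b)^{\otimes n},d(P^{-b})^{\otimes n}\}\ge\tfrac12e^{-(1-\eta/2)\ell}>2\delta .
$$
If $2r<\theta_{P^b}-\theta_{P^{-b}}$, no value of $T$ is within $r$ of both parameters, so the two error probabilities sum to more than $2\delta$. Thus $r_n(\delta)\ge(1+o(1))ab$. Optimizing over $\eta$, $g$ and $P$ proves the first claim.

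The model $(P^b)$ is differentiable in quadratic mean at $0$ with Fisher information $1$. In such a model, the Hájek–Le Cam theorem [18, Theorem 8.11] bounds the local asymptotic minimax risk of a functional with derivative $a$ from below by the risk of an $N(0,a^2)$ error, for any bowl-shaped loss. The loss $|\cdot|^p$ gives the second claim. ∎

For $p=1$ and $A\ge4$, this yields the lower bound of [7] with the explicit constant $1/\sqrt{2\pi}$.

### 3.3 Minimax optimality and the loss of the U-statistic

**Assumption 2.** At least one of the following holds.

(a) The function $K(x,x)$ is bounded.

(b) $\mathcal X=\mathbb R^d$, and the $f\in\mathcal H$ with $\langle f,\xi(x)\rangle\to0$ as $|x|\to\infty$ are dense in $\mathcal H$.

Condition (b) holds if $s_0$ grows at most polynomially and $k$ is translation invariant with a spectral density $\Lambda$ that is locally bounded away from zero. Indeed, the Fourier transform identifies $\mathcal H_k$ with the Hermitian functions in $L^2(d\zeta/\Lambda(\zeta))$. Smooth compactly supported functions are dense there. They correspond to Schwartz functions, for which $s_0^\top f+\operatorname{div}f$ vanishes at infinity. Gaussian, Matérn and inverse multiquadric kernels have such spectral densities.

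**Theorem 3 (The constant).** *Under Assumption 2, $\bar\sigma=\sigma_\star$. If (b) holds and $K(x,x)$ is unbounded, then*
$$
\sqrt{A-1}\,\|C_\star\|_{\mathrm{HS}}\le\sigma_\star^2\le\sqrt A\,\|C_\star\|_{\mathrm{HS}},
$$
*and the second inequality is an equality whenever $\inf_QV_Q=0$.*

The proof is in Appendix B. For $A\ge4$ the two resulting bounds on $\sigma_\star$ differ by less than 8%. We can now state the main conclusion.

**Corollary 4 (Exact minimax constant).** *Let $A>1$ and let Assumptions 1 and 2 hold. If $\delta\to0$ with $\log(1/\delta)=o(n)$, then*
$$
r_n(\delta)\sim\sigma_\star\sqrt{\frac{2\log(1/\delta)}n}.
$$
*If $p\to\infty$ with $p=o(n)$, then $R_n(p)\sim\kappa_p\sigma_\star/\sqrt n$.*

*Proof.* The first claim follows from Theorems 1–3 by taking $t=1$ and letting $\eta\downarrow0$ and $v\downarrow\sigma_\star^2$. For the second, put $\ell=p/2$. Markov's inequality gives $R_n(p)\ge e^{-1/2}r_n(e^{-\ell})$, which is the required lower bound.

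For the upper bound we first construct a crude estimator $T_0$ by the interval method of [10]. By [7, Theorem 2], the square-root U-statistic based on $n'\ge2$ observations has expected error at most $\min\{W^{1/4},W^{1/2}/\theta_P\}$, where
$$
W=\frac{4\theta_P^2h}{n'}+\frac{2h^2}{n'(n'-1)}.
$$
This error is at most $3\sqrt{h/n'}$. For $1\le i\le n/2$, take the median of these estimators over $i$ disjoint blocks of size $\lfloor n/i\rfloor$. By Markov's inequality, each is within $C\sqrt{hi/n}$ of $\theta_P$ except with probability $(2e)^{-2}$, for an absolute $C$. The closed interval $I_i$ of this radius around the median therefore misses $\theta_P$ with probability at most $2^i(2e)^{-i}=e^{-i}$. For $i>n/2$ put $I_i=[0,\sqrt h]$.

Let $T_0$ be the midpoint of the first nonempty set among $\bigcap_{i'\ge i}I_{i'}$, $i\ge1$. For every $i$, both $T_0$ and $\theta_P$ lie in $I_i$ with probability at least $1-2e^{-i}$. Hence $\|T_0-\theta_P\|_{L^{2p}}\le C'\sqrt{hp/n}$.

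Fix $v>\sigma_\star^2$ and $J>0$, and note that $\rho=\sqrt{vp/n}$. Let $\widetilde T$ be the projection of $\widehat T$ onto $[T_0-J\rho,T_0+J\rho]$. Considering whether this interval contains $\theta_P$ gives
$$
|\widetilde T-\theta_P|\le\min\{|\widehat T-\theta_P|,2J\rho\}+\frac{2|T_0-\theta_P|^2}{J\rho}.
$$
The last term has $L^p$ norm at most $2C'^2h\rho/(vJ)$. For the first, apply Theorem 1 at the finitely many points $t=0,\eta,\dots,\lceil4J/\eta\rceil\eta$ and sum over the resulting ranges of the error. Its $L^p$ norm is at most
$$
(1+o(1))\,\rho\,\max_{t\ge0}\Big(\frac{1+t}2+2\eta\Big)e^{-t/2}\le(1+o(1))(e^{-1/2}+2\eta)\rho .
$$
All bounds are uniform in $P$. Let $J\to\infty$, $\eta\downarrow0$ and $v\downarrow\sigma_\star^2$. ∎

The two estimators compared in [7] are
$$
\widehat{\operatorname{KSD}}_U=\Big(\frac1{n(n-1)}\sum_{i\ne i'}K(X_i,X_{i'})\Big)_+^{1/2},\qquad
\widehat{\operatorname{KSD}}_V=\Big(\frac1{n^2}\sum_{i,i'}K(X_i,X_{i'})\Big)^{1/2}.
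$$
For unbounded Stein kernels, neither attains even the order in Corollary 4.

**Proposition 5 (Loss of the U- and V-statistics).** *Let $\mathcal X=\mathbb R^d$ and $A\ge4$, and let $K(x,x)$ be unbounded. For all large $n$ and all $\delta\le10^{-5}$, there is $P\in\mathcal P(A)$ under which both estimators exceed*
$$
\theta_P+\tfrac13\delta^{-1/4}\sqrt{h/n}
$$
*with probability greater than $\delta$.*

The proof is in Appendix C.

### 3.4 The constant at a Gaussian target

Let $P_0=N(0,I_d)$ and $k(x,y)=e^{-\gamma|x-y|^2}$. It is computed in [7] that
$$
K(x,y)=e^{-\gamma|x-y|^2}\big[x^\top y+2\gamma d-(2\gamma+4\gamma^2)|x-y|^2\big], \tag{5}
$$
$$
\|C_\star\|_{\mathrm{HS}}^2=\frac{d\,\big[8\gamma^2(1+4\gamma)^2d+(1+8\gamma)^2+(1+4\gamma)^4\big]}{2(1+8\gamma)^{d/2+2}} .
$$
Assumption 2(b) holds, so Corollary 4 applies in every dimension.

**Proposition 6 (Critical dimension).** *For every $\gamma>0$ and $A>1$, we have $\sigma_\star^2=\sqrt A\,\|C_\star\|_{\mathrm{HS}}$ if and only if $d\ge4$.*

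The proof is in Appendix D. For each fixed $d\ge4$ the answer is therefore explicit:
$$
r_n(\delta)\sim A^{1/4}\sqrt{\frac{2\|C_\star\|_{\mathrm{HS}}\log(1/\delta)}n}.
$$
In these dimensions, almost all the mass can be spread out so that it contributes almost nothing to $V_P$. One remote atom then uses the whole moment budget. In dimensions at most three the class is tight, which prevents this.

## 4 Conclusion

At high confidence, estimating the KSD over $\mathcal P(A)$ is asymptotically exactly as hard as estimating a Gaussian mean with variance $\sigma_\star^2$. This holds although the class allows heavy tails and imposes no bound on the trace of the covariance.

Two questions remain open. For fixed $p$, including the case $p=1$ of [7], we prove the lower bound $\kappa_p\sigma_\star/\sqrt n$ but do not know whether it is attained. Also, our estimator serves to identify the constant. Its error terms decay slowly, and we have no efficient algorithm for computing it.

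## A Proof of Theorem 1

Rescale the kernel so that $h=1$. Then $1/m\sim\omega\epsilon^2$. Fix $P\in\mathcal P(A)$ and drop it from the notation. All estimates are uniform in $P$ and hold for large $n$.

We show that a low-dimensional projection of the block means is a fit, and that all fits have nearly the same geometry. Catoni's argument is then needed only in that low-dimensional space.

### A.1 Two tools

The first tool is a standard consequence of Talagrand's inequality for control by several points [19, Theorem 3.1.1]. Let $E$ be a measurable set in a product probability space, and let $q\ge2$ be an integer. Let $f(w)$ be the minimum, over $w^1,\dots,w^q\in E$, of the number of coordinates $a$ with $w_a\notin\{w_a^1,\dots,w_a^q\}$. The inequality states that
$$
\mathbb P(f\ge i)\le q^{-i}\,\mathbb P(E)^{-q}.
$$

**Lemma 7.** *Let $(Y_a)_{a\in I}$ be finitely many i.i.d. vectors in $\mathcal H$. For $S\subseteq I$, let $\Phi(S)\ge0$ be a continuous function of $(Y_a)_{a\in S}$. Suppose $\Phi$ is increasing and subadditive in $S$. With probability at least $1-2^qq^{-i}$, there is $S$ with $|I\setminus S|\le i$ and $\Phi(S)\le2q\,\mathbb E\Phi(I)$.*

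*Proof.* The event $E=\{\Phi(I)\le2\mathbb E\Phi(I)\}$ has probability at least $1/2$. If $f<i$, all but at most $i$ indices are covered by $q$ sets, on each of which the sample agrees with a point of $E$. On each set, $\Phi\le2\mathbb E\Phi(I)$ by monotonicity. Let $S$ be their union. ∎

Now let $Y_1,\dots,Y_B$ be i.i.d. and centered, with trace-class covariance $\Gamma$, and let $\varepsilon_a$ be independent signs. For bounded $F\subset\mathcal H$, symmetrization and contraction [20] give
$$
\mathbb E\sup_{f\in F}\sum_a|\langle f,Y_a\rangle|\le B\sup_{f\in F}\|\Gamma^{1/2}f\|+2\,\mathbb E\sup_{f\in F}\Big\langle f,\sum_a\varepsilon_aY_a\Big\rangle . \tag{6}
$$
The second tool combines Lemma 7 with a cut-norm estimate of the kind proved for random submatrices in [21].

**Lemma 8.** *Let $(Y_b')$ be an independent copy of $(Y_a)$, and put*
$$
\Delta(S,S')=\max_{c,c'\in[-1,1]^B}\sum_{a\in S,\,b\in S'}c_ac_b'\langle Y_a,Y_b'\rangle .
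$$
*With probability at least $1-2^{q+1}q^{-i}$, there are $S,S'\subseteq[B]$, each omitting at most $i$ indices, such that*
$$
\Delta(S,S')\le4q^2\big(B^2\|\Gamma\|_{\mathrm{op}}+4B^{3/2}\|\Gamma\|_{\mathrm{HS}}\big).
$$

*Proof.* Condition on $Y$ and apply (6) to $Y'$ with $F=\{\sum_ac_aY_a:c\in[-1,1]^B\}$. This gives
$$
\mathbb E\Delta([B],[B])\le B\,\mathbb E\sup_{\|u\|\le1}\sum_a|\langle\Gamma^{1/2}u,Y_a\rangle|+2\sum_a\mathbb E\Big|\Big\langle Y_a,\sum_b\varepsilon_bY_b'\Big\rangle\Big| .
$$
By Cauchy–Schwarz, the last term is at most $2B^{3/2}\|\Gamma\|_{\mathrm{HS}}$. By (6) again, the first is at most $B^2\|\Gamma\|_{\mathrm{op}}+2B^{3/2}\|\Gamma\|_{\mathrm{HS}}$.

Apply Lemma 7 to $S\mapsto\mathbb E[\Delta(S,[B])\mid Y]$, and select $S$ as a function of $Y$. Then apply it conditionally on $Y$ to $S'\mapsto\Delta(S,S')$. ∎

### A.2 A low-dimensional fit exists

Let $\Pi$ be the orthogonal projection onto the span of $\mu$ and the eigenvectors of $\Sigma$ with eigenvalue above $\ell^{-1/4}$. Its rank is at most $1+\sqrt\ell$, because $\|\Sigma\|_{\mathrm{HS}}\le1$. From now on, $Y_a=Z_a-\mu$.

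**Lemma 9.** *With probability $1-o(e^{-t\ell})$, there is $S_0$ such that $(S_0,\mu,(\Pi Z_a)_{a\in S_0})$ is a fit.*

*Proof.* For (F3), let
$$
\Phi(S)^2=\sum_G\max_c\Big\|\sum_{a\in S\cap G}c_a\Pi Y_a\Big\|^2 .
$$
The function $\Phi$ is increasing and subadditive. For one group put
$$
W=\max_c\Big\|\sum_{a\in G}c_a\Pi Y_a\Big\|=\sup_{\|u\|\le1}\sum_{a\in G}|\langle u,\Pi Y_a\rangle| .
$$
We have $\mathbb E\|\Pi Y_a\|^2\le(1+\sqrt\ell)/m\le B/m$, so (6) gives $\mathbb EW\le3B/\sqrt m$. Deleting index $a$ changes $W$ by at most $\|\Pi Y_a\|$, so the Efron–Stein inequality gives $\operatorname{Var}W\le B^2/m$. Thus $\mathbb E\Phi([N])^2\le10LB^2/m$.

Use Lemma 7 with $q=\omega$ and $i=j$. After removing at most $j$ indices,
$$
\Phi(S)^2\le40\omega^2LB^2/m\le\omega^4LB^2\epsilon^2=N^2\epsilon^2/\omega .
$$
The failure probability is at most $2^\omega e^{-\ell\sqrt{\log\omega}}$.

For (F2), note that $\Pi\mu=\mu$ implies
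$$
H_{ab}-\langle\Pi Z_a,\Pi Z_b\rangle=\langle\Pi^\perp Y_a,\Pi^\perp Y_b\rangle .
$$
The covariance of $\Pi^\perp Y_a$ has operator norm at most $\ell^{-1/4}/m$ and Hilbert–Schmidt norm at most $1/m$. Apply Lemma 8 to each pair of groups, with $q=\lceil\ell^{1/10}\rceil$ and $i=\lceil\ell/\sqrt{\log\ell}\,\rceil$. The resulting bound is
$$
4q^2B^2\big(\ell^{-1/4}+4B^{-1/2}\big)/m=O\big(B^2\epsilon^2\omega\,\ell^{-1/20}\big),
$$
which is less than $B^2\epsilon^2/\omega$. Since $L^2\le(\log\ell)^{1/4}$, at most $L^2i\le j$ indices are removed in total. The failure probability is at most $L^22^{q+1}e^{-\ell\sqrt{\log\ell}/10}$.

Let $S_0$ consist of the indices that were never removed. All the bounds pass to subsets, and both failure probabilities are $o(e^{-t\ell})$. ∎

### A.3 Any two fits agree

**Lemma 10.** *Let $(S,\nu,y)$ and $(S',\nu',y')$ be fits, and let $I=S\cap S'$. There is an absolute constant $C$ such that, for all $c\in[-1,1]^I$,*
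$$
\Big\|\sum_{a\in I}c_ay_a\Big\|\le\Big\|\sum_{a\in I}c_ay_a'\Big\|+\frac{CN\epsilon}{\sqrt\omega}.
$$

*Proof.* Define the bilinear form
$$
D(c,c')=\sum_{a,b\in I}c_ac_b'\big(\langle y_a,y_b\rangle-\langle y_a',y_b'\rangle\big).
$$
It suffices to show that $|D(c,c)|=O(N^2\epsilon^2/\omega)$. If $c$ and $c'$ are supported in two distinct groups, (F2) gives
$$
|D(c,c')|\le2\|c\|_\infty\|c'\|_\infty B^2\epsilon^2/\omega . \tag{7}
$$
Write $c_G$ for the restriction of $c$ to $G$. The terms $D(c_G,c_{G'})$ with $G\ne G'$ therefore contribute at most $2N^2\epsilon^2/\omega$.

It remains to treat the terms within groups. Let $\Phi_G^2$ be the sum of the contributions of $G$ to (F3) for the two fits, so that $\sum_G\Phi_G^2\le2N^2\epsilon^2/\omega$. At least half the groups have $\Phi_G^2\le4N^2\epsilon^2/(\omega L)$. All but at most $8j/B=o(L)$ groups have $|I\cap G|\ge B/2$. So at least three groups have both properties.

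Given $G$, choose two of these, $G_1$ and $G_2$, different from $G$. Let $c^i$ be constant on $I\cap G_i$ and zero elsewhere, with the same coordinate sum as $c_G$. Then $\|c^i\|_\infty\le2$, and
$$
D(c_G,c_G)=D(c_G-c^1,c_G-c^2)+D(c_G,c^2)+D(c^1,c_G)-D(c^1,c^2).
$$
By (7), the last three terms total at most $16B^2\epsilon^2/\omega$ in absolute value. In the first term both arguments have coordinate sum zero, so we may replace $y_a$ by $y_a-\nu$ and $y_a'$ by $y_a'-\nu'$. Its absolute value is then at most
$$
2(\Phi_G+2\Phi_{G_1})(\Phi_G+2\Phi_{G_2})=O\Big(\Phi_G^2+\frac{N^2\epsilon^2}{\omega L}\Big).
$$
Summing over $G$ completes the proof. ∎

### A.4 Completion of the proof

**A uniform Catoni bound.** Let $\mathcal B$ be the unit ball of the range of $\Pi$. For $u\in\mathcal B$ put
$$
x_u=\Big(\eta+\frac t2+\frac{\langle u,\Sigma u\rangle}{2v}\Big)\rho,\qquad
F_S(u)=\sum_{a\in S}\psi\big(\alpha(\langle u,Y_a\rangle-x_u)\big).
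$$
By (4) and independence,
$$
\begin{aligned}
\log\mathbb Ee^{F_{[N]}(u)}&\le-N\alpha x_u+\frac{N\alpha^2}2\Big(\frac{\langle u,\Sigma u\rangle}m+x_u^2\Big)\\
&=-(t+2\eta)\ell+\frac{\langle u,\Sigma u\rangle}v\Big(\frac n{Nm}-1\Big)\ell+O(\ell^2/N)\\
&=-(t+2\eta+o(1))\ell .
\end{aligned}
$$
The ball $\mathcal B$ has a $(1/\ell)$-net with at most $(3\ell)^{1+\sqrt\ell}=e^{o(\ell)}$ points. By Markov's inequality, $F_{[N]}\le-\eta\ell$ on the net with probability $1-o(e^{-t\ell})$. We work on this event and that of Lemma 9.

Replacing $[N]$ by $S_0$ changes $F$ by at most $2j=o(\ell)$. By (F3) and Cauchy–Schwarz,
$$
\sup_{u\in\mathcal B}\sum_{a\in S_0}|\langle u,Y_a\rangle|\le\omega^2N\epsilon .
$$
Also $\alpha N\epsilon=O(\ell)$, and $u\mapsto x_u$ is $(\rho/v)$-Lipschitz. Moving $u$ to the net thus changes $F_{S_0}$ by $O(\omega^2)=o(\ell)$. Consequently,
$$
\sup_{u\in\mathcal B}F_{S_0}(u)\le-\eta\ell/2 . \tag{8}
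$$

Put $\rho'=((1+t)/2+\eta)\rho$. We claim that
$$
\langle u,\mu\rangle+x_u\le\theta+\rho'\qquad(u\in\mathcal B). \tag{9}
$$
This is immediate if $\langle u,\Sigma u\rangle\le v$, which always holds when $v=h$. Otherwise, $v>\bar\sigma^2$ forces $\langle u,\mu\rangle<\theta-\tau$ for a fixed $\tau>0$ independent of $P$ and $u$. Since $x_u\to0$ uniformly, (9) follows.

**The estimator is not too small.** We have $\pm u_P\in\mathcal B$, and $x_{-u_P}\le\rho'$ because $\sigma_P^2\le v$. Since $\psi$ is odd and nondecreasing, (8) gives
$$
\sum_{a\in S_0}\psi\big(\alpha(\langle u_P,\Pi Z_a\rangle-\theta+\rho')\big)\ge-F_{S_0}(-u_P)>0 .
$$
So $\theta-\rho'$ belongs to the set defining $\widehat T$.

**The estimator is not too large.** Take any fit $(S,\nu,y)$ and any $\|u'\|\le1$, and let $I=S\cap S_0$. Lemma 10 implies
$$
\max_{c\in[-1,1]^I}\ \min_{u\in\mathcal B}\ \sum_{a\in I}c_a\big(\langle u',y_a\rangle-\langle u,Z_a\rangle\big)\le CN\epsilon/\sqrt\omega .
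$$
Both sets are compact, convex and finite dimensional, and the objective is affine in each variable. By the minimax theorem, there is $u\in\mathcal B$ with
$$
\sum_{a\in I}|\langle u',y_a\rangle-\langle u,Z_a\rangle|\le CN\epsilon/\sqrt\omega .
$$
If $s\ge\theta+\rho'$, then (9) gives $\langle u,Z_a\rangle-s\le\langle u,Y_a\rangle-x_u$. As $\psi$ is nondecreasing, $1$-Lipschitz and bounded by $1$,
$$
\sum_{a\in S}\psi\big(\alpha(\langle u',y_a\rangle-s)\big)\le F_{S_0}(u)+4j+\frac{C\alpha N\epsilon}{\sqrt\omega}\le-\frac{\eta\ell}2+o(\ell)<0 .
$$
Hence $|\widehat T-\theta|\le\rho'$, outside an event of probability $o(e^{-t\ell})$.

When $v=h$, no estimate above depends on the target or the kernel. This proves the last assertion. ∎

## B Proof of Theorem 3

**Step 1: adding a remote atom.** Suppose (b) holds and $K(x,x)$ is unbounded. We claim that, for $0\le b<h$,
$$
\theta_{Q_i}\to0,\quad\limsup_iV_{Q_i}\le b^2\quad\Longrightarrow\quad\sigma_\star^2\ge\sqrt{h^2-b^2}. \tag{10}
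$$
Pass to a subsequence with $M_{Q_i}\rightharpoonup M$ among Hilbert–Schmidt operators. Fix $0<a<\sqrt{h^2-b^2}$.

By (b), $\langle f,\xi\rangle$ is bounded for a dense set of $f$. Hence $z=\xi(x)/\|\xi(x)\|\rightharpoonup0$ as $\|\xi(x)\|\to\infty$. Since $M$ is compact, we can fix $x$ such that $w=a/K(x,x)$ is as small as we wish and
$$
b^2+2a\langle z,Mz\rangle+a^2<h^2 .
$$
The laws $(1-w)Q_i+w\delta_x$ then belong to $\mathcal P(A)$ for large $i$, and their witness directions converge to $z$. By (3), $\sigma_\star^2\ge(1-w)a$, which proves (10).

Taking $Q_i=P_0$ gives $\sigma_\star^2\ge\sqrt{A-1}\,\|C_\star\|_{\mathrm{HS}}$. If $V_{Q_i}\to0$, then $\theta_{Q_i}\to0$, and (10) gives $\sigma_\star^2=h$. It remains to prove $\bar\sigma\le\sigma_\star$ under Assumption 2.

**Step 2: reduction to vanishing means.** Choose $P_i\in\mathcal P(A)$ and $\|u_i\|\le1$ such that
$$
\theta_i-\langle u_i,\mu_i\rangle\to0,\qquad\langle u_i,\Sigma_iu_i\rangle\to\bar\sigma^2,
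$$
where $\theta_i,\mu_i,\Sigma_i,M_i$ refer to $P_i$. If $\theta_i$ stays away from zero along a subsequence, then along it
$$
\|u_i-u_{P_i}\|^2\le2-2\langle u_i,\mu_i\rangle/\theta_i\to0,
$$
and we are done.

So assume $\theta_i\to0$. Let $e_i$ be a top unit eigenvector of $M_i$, with eigenvalue $\lambda_i$. Along a subsequence,
$$
\lambda_i\to\lambda\ge\bar\sigma^2>0,\qquad e_i\rightharpoonup e,\qquad M_i\rightharpoonup M .
$$
We show that $\sigma_\star^2\ge\lambda$.

**Step 3: tilting.** Let $g_i$ be uniformly bounded functions, put $z_i=\mathbb E_{P_i}[g_i\xi]$, and suppose $\liminf\|z_i\|>0$. Then
$$
\sigma_\star^2\ge\limsup_i\frac{\langle z_i,M_iz_i\rangle}{\|z_i\|^2}. \tag{11}
$$
To see this, choose $\beta_i>0$ with $\beta_i\to0$ and $\theta_i/\beta_i\to0$. Let $dP_i'$ be proportional to $(1+\beta_ig_i)\,dP_i$. The density ratio tends to $1$ uniformly. The mean of $\xi$ under $P_i'$ tends to zero and is a positive multiple of $z_i+o(1)$. Thus $\sigma_{P_i'}^2$ differs from the ratio in (11) by $o(1)$, and (2) applies.

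If $K(x,x)$ is bounded, take $g_i=\langle e_i,\xi\rangle$. Then $z_i=\lambda_ie_i$, and (11) finishes the proof.

**Step 4: unbounded kernels.** Now assume (b), with $K(x,x)$ unbounded. For all $f,f'\in\mathcal H$ and $P\in\mathcal P(A)$,
$$
\mathbb E_P\big[\langle f,\xi\rangle^2\mathbf 1_{|X|>R}\big]\le2h\|f-f'\|^2+2\sup_{|x|>R}\langle f',\xi(x)\rangle^2 .
$$
By (b), it follows that
$$
\lim_{R\to\infty}\ \sup_{P\in\mathcal P(A)}\mathbb E_P\big[\langle f,\xi\rangle^2\mathbf 1_{|X|>R}\big]=0\qquad(f\in\mathcal H). \tag{12}
$$
There are three cases.

*The class $\mathcal P(A)$ is not tight.* There are $c>0$ and laws in the class giving mass at least $c$ to $\{|x|>i\}$, for $i=1,2,\dots$. Let $Q_i$ be these laws conditioned on those sets. Then $\|M_{Q_i}\|_{\mathrm{HS}}\le h/c$, and (12) gives $M_{Q_i}\rightharpoonup0$. By Mazur's lemma, finite mixtures $Q$ of the $Q_i$ have arbitrarily small $V_Q$. Step 1 yields $\sigma_\star^2=h\ge\lambda$.

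*The class is tight and $e=0$.* The image under $\xi$ of a closed ball is compact, so $\langle e_i,\xi\rangle\to0$ uniformly on balls. Choose $R_i\to\infty$ slowly enough that this convergence is uniform on $\{|x|\le R_i\}$. Split $M_i=M_i^{\mathrm{in}}+M_i^{\mathrm{out}}$ at radius $R_i$. Then $\langle e_i,M_i^{\mathrm{out}}e_i\rangle\to\lambda$. Both parts are positive operators, so
$$
\|M_i^{\mathrm{in}}\|_{\mathrm{HS}}^2\le h^2-\|M_i^{\mathrm{out}}\|_{\mathrm{HS}}^2\le h^2-\lambda^2+o(1).
$$
By tightness, $P_i(|X|>R_i)\to0$. By Cauchy–Schwarz, the outer part of $\mu_i$ has squared norm at most $hP_i(|X|>R_i)$. The conditional laws $Q_i=P_i(\,\cdot\mid|X|\le R_i)$ thus satisfy the hypotheses of (10) with $b^2=h^2-\lambda^2$. Hence $\sigma_\star^2\ge\lambda$.

*The class is tight and $e\ne0$.* Fix $f\in\mathcal H$. For each $R$, the vectors
$$
\mathbb E_{P_i}\big[\langle f,\xi\rangle\mathbf 1_{|X|\le R}\,\xi\big]
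$$
lie in the closed convex hull of a compact set. By (12) and Cauchy–Schwarz, they approximate $M_if$ uniformly in $i$ as $R\to\infty$. So $(M_if)$ is relatively compact, and $M_if\to Mf$ in norm. Passing to the limit in $\lambda_i\langle e_i,f\rangle=\langle e_i,M_if\rangle$ gives $Me=\lambda e$.

Use (11) with $g_i=\langle e,\xi\rangle\mathbf 1_{|x|\le R}$. As $R\to\infty$, we have $\limsup_i\|z_i-\lambda e\|\to0$. Since $\langle e,M_ie\rangle\to\lambda\|e\|^2$, we again obtain $\sigma_\star^2\ge\lambda$. ∎

## C Proof of Proposition 5

Let $w=4\sqrt\delta/n$. By continuity, for all $n$ above a threshold independent of $\delta$, there is $x$ with
$$
a:=K(x,x)=\frac h{2w}=\frac{hn}{8\sqrt\delta}.
$$
Put $P=(1-w)P_0+w\delta_x$. Then $\|M_P\|_{\mathrm{HS}}\le\|C_\star\|_{\mathrm{HS}}+h/2\le h$, and $\theta_P^2=2\sqrt\delta\,h/n$.

Exactly two observations equal $x$ with probability
$$
\binom n2w^2(1-w)^{n-2}\ge4\delta(1-4\sqrt\delta)>3\delta .
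$$
Given this event, the others are independent draws from $P_0$. So $\sum_{i\ne i'}K(X_i,X_{i'})=2a+W$, where Stein's identity gives
$$
\mathbb EW^2\le16nha+2n^2h^2=128(\sqrt\delta+\delta)a^2\le a^2/2 .
$$
With conditional probability at least $1/2$, the sum is therefore at least $a$. Both estimators are then at least
$$
\sqrt a/n=8^{-1/2}\delta^{-1/4}\sqrt{h/n}.
$$
Since $\theta_P=\sqrt{2\delta}\,\delta^{-1/4}\sqrt{h/n}$ and $8^{-1/2}-\sqrt{2\delta}>1/3$, the claim follows. ∎

## D Proof of Proposition 6

Constants in this proof may depend on $d$ and $\gamma$.

**The case $d\ge4$.** By (5),
$$
K(x,y)^2\le C(1+|x|)^2(1+|y|)^2e^{-\gamma|x-y|^2}.
$$
Let $Q_R$ have density $f_R(x)=c_R^{-1}(1+|x|)^{-4}\mathbf 1_{|x|\le R}$, where $c_R$ is the normalizing constant. Young's convolution inequality gives
$$
V_{Q_R}\le C'\int(1+|x|)^4f_R(x)^2\,dx=C'/c_R .
$$
For $d\ge4$ we have $c_R\to\infty$. Theorem 3 gives $\sigma_\star^2=h$.

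**The case $d\le3$.** For $z\in\mathbb Z^d$ with $|z|$ large, (5) gives $K(x,y)\ge c|z|^2$ on the cube $D_z=z+[0,1)^d$. For $P\in\mathcal P(A)$ and large $R$, Cauchy–Schwarz yields
$$
\sum_{|z|\ge R}P(D_z)\le\frac hc\Big(\sum_{|z|\ge R}|z|^{-4}\Big)^{1/2}.
$$
The right side tends to zero, so $\mathcal P(A)$ is tight.

Suppose that $\sigma_{P_i}^2\to h$ for some $P_i\in\mathcal P(A)$, and write $u_i=u_{P_i}$. Since $\sigma_{P_i}^2=\langle u_i,M_iu_i\rangle-\theta_i^2$, we get $\theta_i\to0$ and
$$
\|M_i-h\,u_i\otimes u_i\|_{\mathrm{HS}}^2\le2h^2-2h\langle u_i,M_iu_i\rangle\to0 .
$$
Along a subsequence, $u_i\rightharpoonup u$ and $P_i$ converges weakly to a probability measure $P$. For every $f\perp u$, the portmanteau theorem gives
$$
\mathbb E_P\langle f,\xi\rangle^2\le\liminf_i\langle f,M_if\rangle=0 .
$$
Thus $\xi(x)$ is a multiple of $u$ for every $x$ in the support of $P$.

The feature $\xi(x)$ is the function $y\mapsto(2\gamma(y-x)-x)e^{-\gamma|x-y|^2}$, whose only zero is $y=(1+1/(2\gamma))x$. Features of distinct points are therefore nonzero and not proportional, so $P=\delta_x$ for some $x$. For $f$ in the dense set of Assumption 2(b), the function $\langle f,\xi\rangle$ is bounded and continuous, whence
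$$
\langle f,\xi(x)\rangle=\lim_i\langle f,\mu_i\rangle=0 .
$$
This forces $\xi(x)=0$, a contradiction. Hence $\sigma_\star^2<h$. ∎
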